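\documentclass[review]{elsarticle}
\usepackage{hyperref}
\usepackage{times}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\begin{frontmatter}

\title{The Adaptivity Gap over $k$ Matroids Is Nearly Linear}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When rewards are submodular or nearly submodular, a non-adaptive policy achieves a constant fraction of the best adaptive utility. We study what happens when only those picked items count that form a common independent set of $k$ matroids. For weighted rewards of this kind, the adaptivity gap was known to lie between $\Omega(\sqrt{k})$ and $O(k\log k)$. We show that it lies between $\Omega(k/\log\log k)$ and $16k+4$. The upper bound holds for all monotone submodular objectives, and for the worst case over any number of rewards. We also show that the gap is $k^{1-o(1)}$ in the most basic setting: a cardinality constraint, identically distributed binary items, and $k$ partition matroids. This result rests on a new code in which the difference of any two codewords takes every value in a long interval. The same code shows that the product dimension of $r$ disjoint $s$-cliques is $(s+\log r)^{1+o(1)}$, and that the optimal prophet inequality for $k$ matroids has ratio $k^{1-o(1)}$ even for identically distributed binary values.
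\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}
In stochastic selection problems, the state of an item is learned only after the item is picked. An optimal policy may be a decision tree of exponential size, so a central question is how much is lost by fixing all picks in advance. This loss is the \emph{adaptivity gap}. For a monotone submodular reward and independent states, the gap is $e/(e-1)$ under a matroid constraint \cite{AN16} and $2$ under general constraints \cite{GNS17,BSZ19}. Tang and Yuan \cite{TY19} deduced a bound of $2/\epsilon^2$ for the robust problem, in which one maximizes the worst of several $\epsilon$-nearly submodular rewards. Their motivation was that many rewards are not submodular. For arbitrary monotone subadditive rewards the gap is polylogarithmic in the number of items \cite{LLZ25} (see also \cite{RS26}), and it is not bounded by a constant \cite{GNS17}.

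The standard class between these two extremes arises when the items that are finally used must be independent in $k$ matroids. Bipartite matching is an example with $k=2$. This model was introduced in \cite{GN13} and studied further in \cite{ASW16,GNS16}. Bradac, Singla and Zuzic \cite{BSZ19} proved that the gap is at most $2k$ for unweighted rewards and $O(k\log k)$ for weighted ones. Their lower bound is $k$ for the larger class of $k$-extendible systems, but only $\Omega(\sqrt k)$ for $k$ matroids. The same square root appears in the matroid intersection prophet inequality of Kleinberg and Weinberg \cite{KW12}. In both problems a hard instance with ratio $\Omega(d)$ is easy to describe, but the direct way to express it uses about $d^2$ matroids. For the prophet instance, Saxena, Velusamy and Weinberg \cite{SVW23} reduced this number and obtained the lower bound $k^{1/2+\Omega(1/\log\log k)}$. They built on the work of Alon and Alweiss \cite{AA20} on product dimension.

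We show that the correct exponent is $1$. Our contributions are as follows.
\begin{itemize}
\item The robust adaptivity gap is at most $(16k+4)/\epsilon^2$ whenever each reward is within a factor $1/\epsilon$ of a monotone submodular function maximized over $k$ matroids (Theorem \ref{thm:upper}).
\item Under a cardinality constraint, the gap is at least $k/2^{O(\sqrt{\log k})}$ for a single unweighted reward defined by $k$ partition matroids (Theorem \ref{thm:card}). The construction also determines the exponent in the problem of Alon and Alweiss, and the exponent of the prophet inequality for identically distributed values (Corollaries \ref{cor:dim} and \ref{cor:prophet}).
\item Under downward-closed constraints, the gap is $\Omega(k/(\epsilon^2\log\log k))$ (Theorem \ref{thm:sharp}). We do not remove the factor $\log\log k$. We show, however, that any $o(k)$ upper bound would rule out polynomially dense Ruzsa--Szemer\'edi graphs with induced matchings of linear size.
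\end{itemize}

\section{Preliminaries and Problem Formulation}\label{sec:prelim}
We write $[n]=\{1,\dots,n\}$. Logarithms are to base $2$.

\subsection{Submodular Functions and Matroids}
For a set function $g$, let $g(x\mid A)=g(A\cup\{x\})-g(A)$. The function $g$ is \emph{monotone submodular} if $g(x\mid A)\ge g(x\mid B)\ge 0$ for all $x$ and all $A\subseteq B$. We use the standard notions of circuit, loop and span in a matroid. Every coloring of a finite set defines a \emph{partition matroid}, whose independent sets are the sets with no repeated color. Given several matroids, we call a set \emph{common independent} if it is independent in each of them.

\subsection{Items and States}
There is a finite set $E$ of items and a finite set $O$ of states. Item $e$ has a random state $Y_e\in O$, which is revealed when $e$ is picked. The states are independent, and their distributions are known. For $S\subseteq E$, let $Y(S)=\{(e,Y_e):e\in S\}$.

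\subsection{$\epsilon$-nearly $k$-Matroid Reward Functions}
Let $g:2^{E\times O}\to\mathbb{R}_{\ge0}$ be monotone submodular, and let $\mathcal M_1,\dots,\mathcal M_k$ be matroids on $E\times O$. We call
\[
h(X)=\max\{g(J): J\subseteq X,\ J\text{ is common independent}\}
\]
a \emph{$k$-matroid reward}. For $\epsilon\in(0,1]$, a function $f$ is an \emph{$\epsilon$-nearly $k$-matroid reward} if $\epsilon h\le f\le h/\epsilon$ for some such $h$. Additive $g$ gives the weighted rank functions of \cite{GNS16,BSZ19}. If all sets are independent, we recover the $\epsilon$-nearly submodular rewards of \cite{TY19} with monotone $g$.

In a \emph{binary instance}, $O=\{0,1\}$ and every item is \emph{active} (in state $1$) with the same probability. There are $k$ colorings of $E$, and the only reward is the largest size of a common independent set of active picked items. This is a $k$-matroid reward: give $(e,y)$ the colors of $e$, and let $g$ count the pairs with $y=1$.

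\subsection{Adaptive Policies}
A policy $\pi$ picks distinct items one at a time and eventually stops. Each decision may depend on the states seen so far and on private randomness. Let $E(\pi)$ be the random set it picks. Given a downward-closed family $\mathcal I\subseteq 2^E$, the policy is \emph{feasible} if $E(\pi)\in\mathcal I$ always. For a reward $f$ and a family $\mathcal F=\{f_1,\dots,f_m\}$, put
\[
\mathcal U(\pi,f)=\mathbb E\big[f(Y(E(\pi)))\big],\qquad
\mathcal U(\pi,\mathcal F)=\min_{i\in[m]}\mathcal U(\pi,f_i).
\]
Different members of $\mathcal F$ may use different matroids. A policy is \emph{non-adaptive} if $E(\pi)$ is independent of the states. The \emph{adaptivity gap} is the best utility of a feasible policy divided by the best utility of a feasible non-adaptive policy. A policy has \emph{$R$ rounds} if it picks its items in at most $R$ batches and sees the states in a batch only after choosing the whole batch. Thus a non-adaptive policy has one round.

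\section{Analysis on Adaptivity Gap}\label{sec:upper}
Given $\pi$, let $\sigma_\pi$ be the non-adaptive policy that simulates $\pi$ on an independent sample of the states and then picks the resulting set \cite{GNS17}. It is feasible whenever $\pi$ is.

To analyze $\sigma_\pi$, we feed both the simulated and the true states to Algorithm \ref{alg:offer}. This is a version of the exchange rule used for streaming submodular maximization \cite{CK15,CGQ15}, and it appears only in the proof. It maintains the set $A$ of all elements accepted so far, their weights $\omega$, and a set $I\subseteq A$. Initially $A=I=\emptyset$. Ties are broken by a fixed order.

\begin{algorithm}[htp]
{\small
\caption{$\mathrm{OFFER}(x)$}
\label{alg:offer}
\begin{algorithmic}[1]
\STATE If $x\in A$, or $x$ is a loop of some $\mathcal M_c$, do nothing and return.
\FOR{$c=1,\dots,k$}
\IF{$I\cup\{x\}$ contains a circuit $C$ of $\mathcal M_c$}
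\STATE Let $z_c$ be a lightest element of $C\setminus\{x\}$, and set $\theta_c(x)\leftarrow\omega(z_c)$.
\ELSE
\STATE Leave $z_c$ undefined, and set $\theta_c(x)\leftarrow0$.
\ENDIF
\ENDFOR
\IF{$g(x\mid A)\ge4\sum_{c}\theta_c(x)$}
\STATE Set $\omega(x)\leftarrow g(x\mid A)$. Add $x$ to $A$ and to $I$. Remove all defined $z_c$ from $I$.
\ENDIF
\end{algorithmic}
}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For every policy $\pi$ and every family $\mathcal F$ of $\epsilon$-nearly $k$-matroid rewards,
\[
\mathcal U(\sigma_\pi,\mathcal F)\ge\frac{\epsilon^2}{16k+4}\,\mathcal U(\pi,\mathcal F).
\]
\end{theorem}
\emph{Proof:} We first show that $\mathcal U(\pi,h)\le(16k+4)\,\mathcal U(\sigma_\pi,h)$ for a $k$-matroid reward $h$. By conditioning on the private randomness, we may assume that $\pi$ is deterministic. We may also assume $g(\emptyset)=0$, since adding a non-negative constant to $h$ preserves the inequality.

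Let $Y'$ be an independent copy of $Y$. Let $e_1,e_2,\dots$ be the items picked by $\pi$ under $Y$, and put $x_t=(e_t,Y_{e_t})$ and $x'_t=(e_t,Y'_{e_t})$. Let $X$ and $X'$ be the sets of all $x_t$ and all $x'_t$. Then $\mathcal U(\pi,h)=\mathbb E[h(X)]$ and $\mathcal U(\sigma_\pi,h)=\mathbb E[h(X')]$.

In step $t$, offer $x_t$ and $x'_t$ to Algorithm \ref{alg:offer}, in an order decided by a fair coin. The set $I$ stays common independent, because each new circuit is broken at once. From now on $A$ and $I$ denote the final sets, and $W=\omega(A)=g(A)$. Accepting $x$ removes weight at most $\omega(x)/4$ from $I$, so
\begin{equation}\label{eq:evict}
\omega(A\setminus I)\le W/4 .
\end{equation}

Let $J\subseteq X$ be common independent. Each $x\in J\setminus A$ was offered and failed the acceptance test. Fix one such offer for each $x$. By submodularity, $g(x\mid A)\le4\sum_c\theta_c(x)$. For fixed $c$ and $\tau\ge0$, the set $\{x\in J\setminus A:\theta_c(x)>\tau\}$ is independent in $\mathcal M_c$ and lies in the span of $\{z\in A:\omega(z)>\tau\}$. The first set is therefore no larger than the second. Integrating over $\tau$ gives $\sum_{x\in J\setminus A}\theta_c(x)\le W$. Hence $g(J)\le g(A)+\sum_{x\in J\setminus A}g(x\mid A)\le W+4kW$, and so
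\begin{equation}\label{eq:real}
h(X)\le(4k+1)W .
\end{equation}

Let $W'$ be the total weight accepted during the offers of the $x'_t$. Condition on the states (in $Y$ and $Y'$) and the coins of the steps before $t$. This determines whether step $t$ occurs, and it determines $e_t$. The elements $x_t$ and $x'_t$ are then independent and identically distributed, so the ordered pair offered in step $t$ is independent of the coin. Thus each weight accepted in this step counts toward $W'$ with probability $1/2$, and $\mathbb E[W']=\mathbb E[W]/2$.

Let $I'\subseteq I$ consist of the elements accepted during the offers of the $x'_t$. It is a common independent subset of $X'$. Submodularity and (\ref{eq:evict}) give
\[
h(X')\ge g(I')\ge\omega(I')\ge W'-W/4 .
\]
Taking expectations and using (\ref{eq:real}), we get $\mathbb E[h(X')]\ge\mathbb E[W]/4\ge\mathbb E[h(X)]/(16k+4)$.

Finally, if $\epsilon h\le f\le h/\epsilon$, then
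\[
\mathcal U(\sigma_\pi,f)\ge\epsilon\,\mathcal U(\sigma_\pi,h)\ge\frac{\epsilon}{16k+4}\,\mathcal U(\pi,h)\ge\frac{\epsilon^2}{16k+4}\,\mathcal U(\pi,f).
\]
Since $\sigma_\pi$ does not depend on $f$, we may take the minimum over $f\in\mathcal F$. $\Box$

The policy $\sigma_\pi$ picks only sequences that $\pi$ can pick. Hence Theorem \ref{thm:upper} also bounds the gap under prefix-closed constraints on the sequence of picks.

\section{Lower Bound under a Cardinality Constraint}\label{sec:card}
Let $T(d,w)$ be the set of non-empty strings of length at most $d$ over an alphabet of $w$ symbols. We view these strings as the nodes of a tree whose root is the empty string, so that depth means length. Two nodes are \emph{comparable} if one is a prefix of the other. A \emph{chain} is a set of pairwise comparable nodes.

The size of a largest active chain is known to be a reward with a large adaptivity gap \cite{GNS17,BSZ19}. Our task is to describe the chains with $d^{1+o(1)}$ colorings when $w$ is polynomial in $d$.

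\subsection{A Code with Complete Differences}
Suppose that we want to encode $N$ bits so that the difference of any two codewords takes all values in $\{-N,\dots,N\}$. Listing the multiples of each bit requires about $N^2$ coordinates. It is known that a coordinate can serve several values at once \cite{GKV93,AA20,SVW23}. The next lemma shows that $N^{1+o(1)}$ coordinates suffice. We convolve the message with a function supported on the lattice points of a sphere, which are chosen as in Behrend's construction \cite{Behrend46}. No cancellation can occur at an extreme point of the convolution.

\begin{lemma}\label{lem:code}
There is a constant $C$ with the following property. For every $N\ge2$ there are $K\le N\,2^{C\sqrt{\log N}}$ and a map $\varphi:\{0,1\}^N\to\mathbb Z^K$ such that, for all $u\ne v$, every integer in $[-N,N]$ is a coordinate of $\varphi(u)-\varphi(v)$.
\end{lemma}
\emph{Proof:} Let $D=\lceil\sqrt{\log N}\rceil+2$ and $L=\lceil(DN)^{1/(D-2)}\rceil$. The squared Euclidean norm takes at most $DL^2$ values on $[L]^D$, and $L^D/(DL^2)\ge N$. So there are distinct points $p_1,\dots,p_N\in[L]^D$ of equal norm. In particular,
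\begin{equation}\label{eq:sphere}
\langle p_{z'},p_z\rangle<\langle p_z,p_z\rangle\qquad\text{for all }z'\ne z .
\end{equation}
For $x\in[2L]^D$, define
\[
\psi_x(u)=\sum_{(j,z)\in[N]^2:\ p_j+p_z=x} z\,u_j .
\]

Fix $u\ne v$ and $z\in[N]$. Let $S=\{j:u_j\ne v_j\}$. Choose $j\in S$ maximizing $\langle p_j,p_z\rangle$, and put $x=p_j+p_z$. Suppose that $x=p_{j'}+p_{z'}$ with $j'\in S$. If $z'\ne z$, then (\ref{eq:sphere}) and the choice of $j$ give
\[
\langle x,p_z\rangle=\langle p_{j'},p_z\rangle+\langle p_{z'},p_z\rangle<\langle p_j,p_z\rangle+\langle p_z,p_z\rangle=\langle x,p_z\rangle,
\]
which is impossible. So $z'=z$, and then $j'=j$. It follows that
\[
\psi_x(u)-\psi_x(v)=z(u_j-v_j)\in\{z,-z\}.
\]

Let the coordinates of $\varphi$ be all $\psi_x$, all $-\psi_x$, and the constant $0$. Then $\varphi$ has the required property. Since $L\le2(DN)^{1/(D-2)}$, the number of coordinates is
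\[
2(2L)^D+1\le3\cdot4^D(DN)^{1+2/(D-2)}=N\,2^{O(\sqrt{\log N})}.\qquad\Box
\]

\subsection{Chains as Common Independent Sets}
Lemma \ref{lem:code} compares two strings of the same length. Nodes of different depths must instead be compared on the positions that both of them have. We do this by cutting those positions into dyadic blocks.

\begin{lemma}\label{lem:tree}
For $d\ge2$ and $b\ge1$, there are at most $db\,2^{O(\sqrt{\log(db)})}$ colorings of $T(d,2^b)$ whose common independent sets are exactly the chains.
\end{lemma}
\emph{Proof:} Identify the symbols with $b$-bit strings. For each power of two $s\le d$, let $\varphi^s$ be the map of Lemma \ref{lem:code} with $N=2sb$. For $P\ge1$ and a node $v$ of depth at least $Ps$, let $v[s,P]$ be the symbols of $v$ in positions $(P-1)s+1,\dots,Ps$, padded with zeros to $2sb$ bits.

We define one coloring for each triple $(s,r,c)$, where $2\le r\le2\lfloor d/s\rfloor$ and $c$ is a coordinate of $\varphi^s$. Let $v$ have depth $i$, and put $B=\lfloor i/s\rfloor$. If $B=0$ or $B\ge r$, give $v$ a color of its own. Otherwise let $P=\min\{B,r-B\}$, let
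\[
\iota(v)=\begin{cases}i-Bs&\text{if }B=P,\\ i-Bs+s&\text{if }B>P,\end{cases}
\]
and give $v$ the color
\[
\big(P,\ \iota(v)+\varphi^s_c(v[s,P])\big).
\]
This is well defined because $i\ge Bs\ge Ps$. Note that $0\le\iota(v)<2s$. Since $B\in\{P,r-P\}$, the pair $(P,\iota(v))$ determines the depth of $v$.

Let $u\ne v$ be comparable, and suppose that their colors have the same first entry $P$. Then $u[s,P]=v[s,P]$. Their depths differ, so $\iota(u)\ne\iota(v)$, and the colors differ. Thus every chain is common independent.

Now let $u$ and $v$ be incomparable, with depths $i\le j$. They differ in some position $\ell\le i$. Let $s$ be the largest power of two with $s\lfloor i/s\rfloor\ge\ell$. It exists because $s=1$ qualifies, and it is at most $i$. Put $P=\lfloor i/s\rfloor\ge1$. By the maximality of $s$,
\[
(P-1)s\le2s\lfloor i/(2s)\rfloor<\ell\le Ps ,
\]
so $u[s,P]\ne v[s,P]$. Let $r=P+\lfloor j/s\rfloor$. In every coloring $(s,r,c)$, the colors of $u$ and $v$ both have first entry $P$. By Lemma \ref{lem:code}, some $c$ satisfies
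\[
\varphi^s_c(u[s,P])-\varphi^s_c(v[s,P])=\iota(v)-\iota(u).
\]
In this coloring, $u$ and $v$ have the same color.

Each $s$ contributes at most $(2d/s)\cdot2sb\cdot2^{C\sqrt{\log(2db)}}$ colorings, and there are at most $1+\log d$ values of $s$. This gives the stated bound. $\Box$

\begin{theorem}\label{thm:card}
For every sufficiently large $k$, there are $d\ge k/2^{O(\sqrt{\log k})}$ and a binary instance with $k$ partition matroids and a cardinality constraint such that
\begin{enumerate}
\item[(i)] some feasible policy has utility at least $(1-1/e)d$, and
\item[(ii)] for every $R$, every feasible policy with $R$ rounds has utility at most $4R$.
\end{enumerate}
In particular, the adaptivity gap is at least $k/2^{O(\sqrt{\log k})}$.
\end{theorem}
\emph{Proof:} Let $d\ge2$ be a power of two and let $w=d^2$. By Lemma \ref{lem:tree}, the chains of $E=T(d,w)$ are described by at most $d\,2^{C'\sqrt{\log d}}$ colorings, where $C'$ is a constant. Take the largest $d$ for which this bound is at most $k$, and repeat a coloring to obtain exactly $k$. Then $d\ge k/2^{O(\sqrt{\log k})}$. Each item is active with probability $1/w$, and at most $dw=d^3$ items may be picked.

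For (i), start at the root and repeat the following step $d$ times. Pick all children of the current node, and move to an active child if there is one, or to an arbitrary child otherwise. We call this the \emph{descent policy}. Each step finds an active child with probability $1-(1-1/w)^w\ge1-1/e$, and the visited nodes form a chain.

For (ii), condition on everything that precedes a batch and on the batch $S$ itself. The states in $S$ are still independent, with their original distribution. Every non-empty chain in $S$ consists of prefixes of a single member of $S$. So $S$ contains an active chain of size $\ell$ with probability at most
\[
|S|\binom d\ell w^{-\ell}\le d^{3-\ell}.
\]
The largest active chain in $S$ therefore has expected size at most $3+\sum_{\ell\ge4}d^{3-\ell}\le4$. A chain meets every batch in a chain, so summing over the batches proves (ii). $\Box$

\subsection{Two Further Consequences}
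Let $Q(s,r)$ be the \emph{product dimension} of $r$ disjoint cliques of size $s$. This is the least number of proper colorings such that any two vertices in different cliques have the same color in at least one of them. Alon and Alweiss \cite{AA20} showed that $Q(s,r)=(1+o(1))\log r$ for fixed $s$, and left open the behavior when $s$ and $r$ grow together.

\begin{corollary}\label{cor:dim}
Let $s,r\ge2$ and $N=\max\{s,\lceil\log r\rceil\}$. Then
\[
\Omega(N)\le Q(s,r)\le N\,2^{O(\sqrt{\log N})}.
\]
\end{corollary}
\emph{Proof:} Name the cliques by distinct strings $u\in\{0,1\}^N$. In coloring $c$, give vertex $i\in[s]$ of clique $u$ the color $i+\varphi_c(u)$. Each coloring is proper. For $u\ne v$ and $i,j\in[s]$, Lemma \ref{lem:code} provides $c$ with $\varphi_c(u)-\varphi_c(v)=j-i$. This proves the upper bound.

The lower bound is known. A vertex must share a color with each of the $s$ vertices of another clique, and one coloring serves at most one of them, so $Q(s,r)\ge s$. Also, $Q(s,r)\ge Q(2,r)=\Omega(\log r)$ by \cite{LNP80}. $\Box$

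In a prophet inequality, independent values are revealed one at a time. An online algorithm must accept or reject each item when its value is revealed, and the accepted set must be common independent. The algorithm is compared with the expected offline optimum. For $k$ matroids, a ratio of $4k-2$ is achievable \cite{KW12}. For identically distributed values, the best earlier lower bound that we know of is the bound $k^{1/2+\Omega(1/\log\log k)}$ of \cite{SVW23}.

\begin{corollary}\label{cor:prophet}
For $k$ partition matroids and identically distributed values in $\{0,1\}$, no online algorithm achieves a ratio better than $k/2^{O(\sqrt{\log k})}$. This holds even if the algorithm chooses the order of the items.
\end{corollary}
\emph{Proof:} We use the instance of \cite{BIK07,KW12}. There are $d^d$ groups of $d$ items, each value is $1$ with probability $1/d$, and all accepted items must come from one group. By Corollary \ref{cor:dim}, this constraint is an intersection of $d\,2^{O(\sqrt{\log d})}$ partition matroids. With probability at least $1-1/e$, all values in some group equal $1$. So the expected offline optimum is at least $(1-1/e)d$. After its first acceptance, an online algorithm can accept only unseen items of the same group. Its expected value is therefore at most $1+(d-1)/d<2$. $\Box$

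\section{Lower Bound under Downward-Closed Constraints}\label{sec:sharp}
With a general constraint we can force every policy to stay close to one path, and then fewer pairs of nodes need a common color. For a string $z$ of length $d-1$, the \emph{caterpillar} of $z$ is the set of all children of prefixes of $z$, the empty prefix included. Its \emph{spine} is the set of non-empty prefixes of $z$. The descent policy always picks a caterpillar.

\subsection{Induced Matchings}
An \emph{$(n,r,t)$-system} consists of a set $X$ of $n$ points, subsets $V_1,\dots,V_t\subseteq X$, and families $M_1,\dots,M_t$. Each $M_a$ consists of $r$ disjoint pairs of points of $V_a$, and no pair of $M_a$ is contained in $V_b$ for $b\ne a$. In other words, the $M_a$ are edge-disjoint induced matchings of a Ruzsa--Szemer\'edi graph. The following construction is due to Fischer et al.\ \cite{FLNRRS02}. We include a short proof with convenient constants.

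\begin{lemma}\label{lem:rs}
For every even $s\ge2$, there is an $(n,r,2^s)$-system with $r=(16s)^{16s}/4$ and $n\le16r$.
\end{lemma}
\emph{Proof:} At most $2^s16^{s/2}=8^s$ words of $[16]^s$ agree with a given word in $s/2$ or more positions. So we can greedily choose $2^s$ words, any two of which agree in fewer than $s/2$ positions. Put $D=16s$, and encode these words by indicator vectors in $\{0,1\}^D$. Distinct vectors $a,b$ satisfy $\langle a,a\rangle=s$ and $0\le\langle a,b\rangle<s/2$. We index the system by these vectors.

Let $X$ be the disjoint union of $X_1=[D]^D$ and $X_2=[D+1]^D$, so that $n\le4D^D$. Taking residues modulo $2s$, let $V_a$ consist of
\begin{itemize}
\item the points $x\in X_1$ for which $\langle x,a\rangle$ has residue in $[0,s/2)$, and
\item the points $y\in X_2$ for which $\langle y,a\rangle$ has residue in $[s,3s/2)$.
\end{itemize}
Let $M_a$ pair each $x\in V_a\cap X_1$ with $x+a\in X_2$, which also lies in $V_a$. Since $2s$ divides $D$, the residue of $\langle x,a\rangle$ is uniform over $X_1$, and so $|M_a|=D^D/4$. If $b\ne a$ and $x\in V_b\cap X_1$, then $\langle x+a,b\rangle$ has residue in $[0,s)$. Hence the point $x+a\in X_2$ is not in $V_b$. $\Box$

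\subsection{From Induced Matchings to Matroids}
A pair of $M_a$ distinguishes the symbol $a$ from all other symbols at once. We use such pairs to let a node exclude all siblings of an ancestor at the cost of two colorings.

\begin{lemma}\label{lem:caterpillar}
Suppose that an $(n,r,t)$-system with $r\ge3d$ exists, and let $q\ge1$. Then there are $q(n+2d)+1$ colorings of $T(d,t^q)$ such that every chain is common independent, and every common independent subset of a caterpillar is a chain.
\end{lemma}
\emph{Proof:} We first construct $n+2d$ colorings of $T(d,t)$ with two properties.
\begin{enumerate}
\item[(a)] Distinct comparable nodes never have the same color.
\item[(b)] If $a\ne b$ are symbols and $ua$ is a proper prefix of $v$, then $ub$ and $v$ have the same color in some coloring.
\end{enumerate}

For each string $u$ with $0\le|u|<d$, take a separate copy $X_u$ of the system. We shall give every point of every copy a label in $[n+2d]$. For each node $ua$ and each $j$ with $|ua|<j\le d$, we shall also choose a pair $P(ua,j)$ from the copy of $M_a$ in $X_u$. For $|u|<j\le d$, let $H(u,j)$ be the union of the pairs $P(u',j)$ over the non-empty prefixes $u'$ of $u$. It has fewer than $2d$ points. We maintain the invariant that the points of each $H(u,j)$ have distinct labels.

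Process the strings $u$ in order of increasing length. First give the $n$ points of $X_u$ distinct labels that do not occur on $H(u,|u|+1)$. Then, for each symbol $a$, choose the pairs $P(ua,j)$ for $j=|u|+2,\dots,d$ in turn. We require $P(ua,j)$ to differ from the pairs already chosen for $ua$, and to carry no label that occurs on $H(u,j)$. The labels on $X_u$ are distinct and the pairs of $M_a$ are disjoint, so each forbidden label excludes at most one pair. Fewer than $d+2d\le r$ pairs are excluded in total. Hence a choice exists, and it preserves the invariant.

We say that the node $ua$ \emph{holds} the points of
\[
H(u,|u|+1)\ \cup\ (X_u\setminus V_a),
\]
where $V_a$ is taken in the copy $X_u$. These points have distinct labels. In coloring $\ell\in[n+2d]$, the color of a node is the point with label $\ell$ that it holds. If it holds no such point, it gets a color of its own. Thus two distinct nodes have the same color in some coloring exactly when they hold a common point.

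Let $ua$ have depth $i$ and be a proper prefix of a node $v$ of depth $j$. In $X_u$, the node $ua$ holds the complement of $V_a$, while $v$ holds $P(ua,j)\subseteq V_a$. Every other copy in which $ua$ holds points belongs to a proper prefix of $u$. In such a copy the two nodes hold $P(u',i)$ and $P(u',j)$ for a common prefix $u'$, and these pairs are disjoint. This proves (a). For $b\ne a$, the pair $P(ua,j)$ is not contained in $V_b$, so $ub$ holds one of its points. This proves (b).

Now take $[t]^q$ as the alphabet. Projecting every symbol to one of its $q$ coordinates maps $T(d,t^q)$ to $T(d,t)$ and preserves depths and prefixes. Pull back the colorings along all $q$ projections. Property (a) is preserved. So is (b), because distinct symbols differ in some coordinate. Finally, add the coloring by depth.

By (a), every chain is common independent. Conversely, take two incomparable nodes of the caterpillar of $z$. If they have the same depth, they share a color. Otherwise write the shallower node as $ub$, where $u$ is a prefix of $z$. Let $a$ be the symbol that follows $u$ in $z$. Then $ua$ is a proper prefix of the deeper node, and $b\ne a$ by incomparability. So (b) applies. $\Box$

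\begin{theorem}\label{thm:sharp}
For every sufficiently large $k$ and every $\epsilon\in(0,1]$, there is an instance with a downward-closed constraint and a single monotone $\epsilon$-nearly $k$-matroid reward whose adaptivity gap is
\[
\Omega\!\left(\frac{k}{\epsilon^2\log\log k}\right).
\]
The hidden constant is absolute. For $\epsilon=1$, the instance is a binary instance.
\end{theorem}
\emph{Proof:} Let $d$ be large, and let $s$ be the largest even integer with $(16s)^{16s}\le d$. Then $s=\Theta(\log d/\log\log d)$. By taking disjoint copies of the system in Lemma \ref{lem:rs}, we obtain an $(n,r,2^s)$-system with $3d\le r\le4d$ and $n\le64d$. Put $q=\lceil(\log d)/s\rceil=O(\log\log d)$ and $w=2^{sq}\ge d$. Lemma \ref{lem:caterpillar} gives at most $66dq+1$ colorings of $T(d,w)$. We can therefore choose $d=\Omega(k/\log\log k)$ so that $k$ colorings suffice.

Let $E$ consist of $N=\lceil d/\epsilon^2\rceil$ disjoint copies of $T(d,w)$. Different copies use different colors, so there are still $k$ colorings. A set is feasible if its intersection with each copy lies in a caterpillar. Each item is active with probability $1/w$. Let $h$ be the reward of this binary instance. Because of the coloring by depth, $h\le dN$. Define
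\[
f(X)=\begin{cases}\epsilon\,h(X)&\text{if }h(X)<dN/2,\\ h(X)/\epsilon&\text{otherwise.}\end{cases}
\]
This is a monotone $\epsilon$-nearly $k$-matroid reward, and it equals $h$ when $\epsilon=1$.

Run the descent policy in every copy. Its $dN$ steps find an active child independently, each with probability greater than $1/2$. So $h\ge dN/2$ with probability at least $1/2$, and the utility is at least $dN/(4\epsilon)$.

Now fix a feasible set and, in each copy, a caterpillar that contains its intersection with that copy. By Lemma \ref{lem:caterpillar}, a common independent subset of a caterpillar is a chain. All nodes of such a chain, except possibly the deepest, lie on the spine. Hence $h\le N+Z$, where $Z$ is the number of active nodes on the $N$ spines. The mean and the variance of $Z$ are at most $Nd/w\le N$. For $d\ge6$, Chebyshev's inequality gives
\[
\Pr[h\ge dN/2]\le\Pr[Z\ge2N]\le1/N .
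\]
The expected value of $f$ is therefore at most $2\epsilon N+d/\epsilon\le3\epsilon N$. By averaging, this bound holds for every feasible non-adaptive policy. The gap is at least $d/(12\epsilon^2)$. $\Box$

\paragraph{Discussion on the factor $\log\log k$} This factor comes only from the number of matchings in Lemma \ref{lem:rs}. Suppose that, for some $c>0$ and infinitely many $n$, there is an $n$-vertex graph with at least $n^c$ edge-disjoint induced matchings, each having at least $cn$ edges. Then we can apply Lemma \ref{lem:caterpillar} with $d=\lfloor cn/3\rfloor$ and $q=\lceil1/c\rceil$. The proof above gives a gap of $\Omega(k/\epsilon^2)$ for infinitely many $k$. Consequently, an $o(k)$ upper bound, even for binary instances, would show that such graphs do not exist. To our knowledge their existence is open; see \cite{FHS17} for background.

\section{Conclusion}
The worst-case adaptivity gap of robust optimization with $\epsilon$-nearly $k$-matroid rewards is $k/\epsilon^2$, up to a factor $O(\log\log k)$. The exponent of $k$ remains $1$ under a cardinality constraint with identically distributed binary items, and the same is true of the prophet inequality. Two quantitative questions remain. The first is whether the factor $\log\log k$ can be removed. The second is whether the factor $2^{O(\sqrt{\log N})}$ in Lemma \ref{lem:code} can be made polylogarithmic.

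\begin{thebibliography}{99}

\bibitem{ASW16} M.~Adamczyk, M.~Sviridenko, J.~Ward, Submodular stochastic probing on matroids, Mathematics of Operations Research 41 (2016).

\bibitem{AA20} N.~Alon, R.~Alweiss, On the product dimension of clique factors, European Journal of Combinatorics 86 (2020).

\bibitem{AN16} A.~Asadpour, H.~Nazerzadeh, Maximizing stochastic monotone submodular functions, Management Science 62 (2016). arXiv:0908.2788.

\bibitem{BIK07} M.~Babaioff, N.~Immorlica, R.~Kleinberg, Matroids, secretary problems, and online mechanisms, in: SODA, 2007.

\bibitem{Behrend46} F.~A.~Behrend, On sets of integers which contain no three terms in arithmetical progression, Proceedings of the National Academy of Sciences 32 (1946).

\bibitem{BSZ19} D.~Bradac, S.~Singla, G.~Zuzic, (Near) optimal adaptivity gaps for stochastic multi-value probing, in: APPROX/RANDOM, 2019. arXiv:1902.01461.

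\bibitem{CK15} A.~Chakrabarti, S.~Kale, Submodular maximization meets streaming: matchings, matroids, and more, Mathematical Programming 154 (2015).

\bibitem{CGQ15} C.~Chekuri, S.~Gupta, K.~Quanrud, Streaming algorithms for submodular function maximization, in: ICALP, 2015.

\bibitem{FLNRRS02} E.~Fischer, E.~Lehman, I.~Newman, S.~Raskhodnikova, R.~Rubinfeld, A.~Samorodnitsky, Monotonicity testing over general poset domains, in: STOC, 2002.

\bibitem{FHS17} J.~Fox, H.~Huang, B.~Sudakov, On graphs decomposable into induced matchings of linear sizes, Bulletin of the London Mathematical Society 49 (2017).

\bibitem{GKV93} L.~Gargano, J.~K\"orner, U.~Vaccaro, Sperner capacities, Graphs and Combinatorics 9 (1993).

\bibitem{GN13} A.~Gupta, V.~Nagarajan, A stochastic probing problem with applications, in: IPCO, 2013.

\bibitem{GNS16} A.~Gupta, V.~Nagarajan, S.~Singla, Algorithms and adaptivity gaps for stochastic probing, in: SODA, 2016.

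\bibitem{GNS17} A.~Gupta, V.~Nagarajan, S.~Singla, Adaptivity gaps for stochastic probing: submodular and XOS functions, in: SODA, 2017. arXiv:1608.00673.

\bibitem{KW12} R.~Kleinberg, S.~M.~Weinberg, Matroid prophet inequalities, in: STOC, 2012.

\bibitem{LLZ25} J.~Li, Y.~Liu, Y.~Zhang, Adaptivity gaps for stochastic probing with subadditive functions, in: FOCS, 2025.

\bibitem{LNP80} L.~Lov\'asz, J.~Ne\v{s}et\v{r}il, A.~Pultr, On a product dimension of graphs, Journal of Combinatorial Theory, Series B 29 (1980).

\bibitem{RS26} A.~Rubinstein, S.~Singla, Secretary, prophet, and stochastic probing via big-decisions-first, arXiv:2604.00437 (2026).

\bibitem{SVW23} R.~R.~Saxena, S.~Velusamy, S.~M.~Weinberg, An improved lower bound for matroid intersection prophet inequalities, in: ITCS, 2023.

\bibitem{TY19} S.~Tang, J.~Yuan, Adaptive robust optimization with nearly submodular structure, arXiv:1905.05339 (2019).

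\end{thebibliography}

\end{document}
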